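# Structural Maxent Controls False Discoveries with Univariate and Dyadic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural Maxent imposes one moment constraint for each decision tree, with a slack that grows with the size of the tree. We ask how many of the rises and falls of the fitted distribution are real. We consider a finite ordered domain, a sample of size $m$, and trees of every size $k$ with slack $c\sqrt{k/m}$. The penalty then has a closed form: it is a sorted weighted sum of the persistence lifetimes of the log-density. The false discovery rate of the fitted rises and falls is at most $49/c^2$, for every distribution and every $m$. For fixed $c$, the number of true contrasts of a given strength that are missed is of optimal order. For $c\ge2$, the same solution competes in total variation with all histograms simultaneously, with factor $2+9/c^2$. We prove analogous results on the penalty, on false splits (at rate $8/c$) and on total variation in any dimension, for trees that follow a fixed splitting rule. Unrestricted trees in dimension two or more are not covered.

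## 1. Introduction

The Structural Maxent models of Cortes, Kuznetsov, Mohri and Syed (2015) extend $L_1$-regularized Maxent (Dudík et al., 2007) to a union of feature families $H_1,H_2,\dots$. The constraints of $H_k$ receive the radius $\beta_k=2\mathfrak R_m(H_k)+\beta$, where $\mathfrak R_m$ is the Rademacher complexity. A principal example is the family of decision trees with $k$ internal nodes, for which $\beta_k$ grows like $\sqrt k$.

These radii come from a uniform convergence bound, and the resulting guarantee concerns the log-loss. It does not describe the shape of the solution, although a model built from arbitrarily large trees can have many bumps. What fraction of them is spurious?

We show that square-root radii act like the critical values of Benjamini and Hochberg (1995). In dimension one, a solution with $K$ monotone pieces holds each of its peaks to a threshold $\lambda\approx c/(2\sqrt{Km})$. Sampling noise can exceed $\lambda$ on only $O(1/(m\lambda^2))=O(K/c^2)$ disjoint intervals. The proportion of false pieces is therefore $O(1/c^2)$, whatever $K$ turns out to be. The threshold comes from an exact formula for the penalty, which also yields an oracle inequality in total variation.

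The closest earlier work is that of Davies and Kovac (2004) on the taut string. They calibrate it with a Kuiper distance over $\kappa$ intervals, where $\kappa$ is fixed by the user, and observe that the best $\kappa$ depends on the unknown number of modes. In dimension one, Structural Maxent imposes constraints of this type for all $\kappa$ at once.

The guarantees of Davies and Kovac, and those of Dümbgen and Walther (2008), Bauer et al. (2017) and Li et al. (2020), bound the probability of any false mode or of overestimating the number of modes. We show on an example with $k$ features that avoiding every false discovery costs a factor of order $\sqrt{\log k}$ in signal strength, which Structural Maxent does not pay. False discovery rates have been controlled for peaks and change points in Gaussian models (Schwartzman et al., 2011; Li et al., 2016). The link between sorted penalties and false discoveries is due to Bogdan et al. (2015), for regression coefficients. We know of no earlier finite-sample false discovery guarantee for the monotone pieces of an estimate of an arbitrary distribution.

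Our formula for the penalty is related to the interpolation theory of bounded variation (Bergh & Peetre, 1974), to the convexity of rainflow costs (Shi et al., 2018), and to the expression of total variation through persistence pairs (Plonka & Zheng, 2016). Learning histograms from the masses of unions of intervals is classical (Devroye & Lugosi, 2001; Acharya et al., 2017). Hao et al. (2022) obtain an approximation factor arbitrarily close to 2 with a dedicated algorithm. They adapt to the number of bins by cross-validation, at an additive cost $O(\sqrt{\log m/m})$.

Section 2 fixes the setting and Section 3 computes the penalty. Section 4 proves the results on false discoveries, and Section 5 those on total variation. Section 6 treats higher dimensions.

## 2. Preliminaries

Until Section 6, $\mathcal X=\{1,\dots,n\}$. No statistical bound below depends on $n$. The prior $\mathsf p_0$ has full support. The sample consists of $m$ independent draws from an arbitrary distribution $P$, and $\widehat P$ is the empirical distribution.

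For $A\subseteq\mathcal X$, let $J(A)$ be the number of edges $(x,x+1)$ on which $1_A$ changes. The $\{0,1\}$-valued threshold trees with at most $k$ internal nodes form the family $H_k=\{1_A: J(A)\le k\}$.

Radii $0=\beta_0<\beta_1\le\beta_2\le\cdots$ are called *concave* if the increments $\lambda_k=\beta_k-\beta_{k-1}$ are nonincreasing. The *structural radii*, with parameters $c>0$ and $\beta\ge0$, are

$$\beta_k=c\sqrt{k/m}+\beta\quad(k\ge1),\qquad\text{for which}\qquad \lambda_k\ge \frac{c}{2\sqrt{km}}. \tag{1}$$

They are concave. In view of Lemma 1(i) below, $c=2$ corresponds to the choice of Cortes et al.

The Structural Maxent solution $\mathsf p^*$ minimizes $D(\mathsf p\,\|\,\mathsf p_0)$ subject to $|\mathsf p(A)-\widehat P(A)|\le\beta_{J(A)}$ for all $A$. By the duality theorem of Cortes et al. (2015, Theorem 1), $\mathsf p^*\propto\mathsf p_0e^{f^*}$, where $f^*$ minimizes

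$$\log\sum_x\mathsf p_0[x]e^{f(x)}-\langle\widehat P,f\rangle+\Omega(f),$$

$$\Omega(f)=\min\Big\{\sum_A\beta_{J(A)}|w_A| : f-\sum_Aw_A1_A\text{ is constant}\Big\}.$$

A minimizer exists, since $\Omega$ is a norm modulo constants and the remaining terms are bounded below and invariant under adding constants.

Write $r=\widehat P-\mathsf p^*$ for the residual and $\nu=\widehat P-P$ for the noise. The first-order condition states that $\langle r,g\rangle\le\Omega(g)$ for all $g$, with equality at $f^*$. Hence

$$t\,\langle r,h\rangle\ \ge\ \Omega(f^*)-\Omega(f^*-th)\qquad\text{for all } h \text{ and all } t>0. \tag{2}$$

We measure the noise by

$$\Gamma=\max_{J(A)\ge1}\frac{\nu(A)}{\sqrt{J(A)/m}},\qquad Z(\lambda)=\max_A\big[\nu(A)-\lambda J(A)\big].$$

Taking complements shows that $|\nu(A)|\le\Gamma\sqrt{J(A)/m}$ for all $A$. The following lemma is proved in Appendix A.

**Lemma 1.** *For all $k\ge1$, $\lambda>0$ and $\delta\in(0,1)$:*

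*(i) $\mathfrak R_m(H_k)\le\sqrt{(k+1/4)/m}$.*

*(ii) $\mathrm E[Z(\lambda)]\le\frac1{4m\lambda}+\frac\lambda4+\frac1{2\sqrt m}$.*

*(iii) $\mathrm E[\Gamma^2]\le6.1$.*

*(iv) With probability at least $1-\delta$, for all $A$,*

$$\nu(A)\le\tfrac54\sqrt{J(A)/m}+\tau,\qquad \tau=\tfrac65\sqrt{\log(8/\delta)/m}. \tag{3}$$

## 3. Closed form of the penalty

In this section, we compute $\Omega$ and derive the optimality conditions used in the rest of the paper.

The *bins* of a function $f$ are the maximal intervals on which it is constant. If $f$ is not constant, a bin is a *peak* when $f$ is smaller on each adjacent bin, and a *valley* when $f$ is larger on each adjacent bin. Peaks and valleys alternate; list them as $I_0<\dots<I_K$. We call the pairs $(I_{i-1},I_i)$ the *slopes* of $f$ and write $K(f)=K$. For constant $f$, set $K(f)=0$.

A *$k$-zigzag* is a sequence $x_0<\dots<x_k$ along which $f$ alternately rises and falls strictly. Its points are alternately *high* and *low*, and its *gaps* are the numbers $|f(x_i)-f(x_{i-1})|$. Define

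$$\ell_k(f)=\max_{k\text{-zigzags}}\ \min_i|f(x_i)-f(x_{i-1})|,$$

with $\ell_k(f)=0$ if there is no $k$-zigzag. This sequence is nonincreasing. It lists the length of the range of $f$ and the finite lifetimes in its sublevel and superlevel persistence barcodes (compare Bauer et al., 2017), but only the definition will be used. Let $\operatorname{osc}f=\max f-\min f$ and $\operatorname{Var}f=\sum_x|f(x+1)-f(x)|$.

**Lemma 2.** *Let $K=K(f)\ge1$. Within each slope, select one edge on which $f$ changes, and let $t$ be the smallest absolute change over the selected edges. Let $A$ be the set that contains the peaks and whose boundary consists of the selected edges. Then $J(A)=K$, and $\ell_k(f-t1_A)=\ell_k(f)-t$ for $k\le K$. For $k>K$, both $\ell_k(f)$ and $\ell_k(f-t1_A)$ vanish.*

*Proof.* Choose $z_i\in I_i$ with $z_0=1$ and $z_K=n$. The functions $f$ and $f-t1_A$ are weakly monotone on each $[z_{i-1},z_i]$, in the same direction. For either function, one can walk from any point to some peak point $z_i$ without descending, and to some valley point $z_i$ without ascending.

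Move the high points of a zigzag in the first way and the low points in the second, one at a time. No point can pass a neighbor in the zigzag, and no gap decreases. Thus, for both functions, $\ell_k$ can be computed from subsequences of $(z_i)$ that alternate between peaks and valleys. In particular, $\ell_k$ vanishes for $k>K$.

On such a subsequence, subtracting $t1_A$ lowers each difference between a peak and a valley by exactly $t$. Finally, $\ell_K(f)\ge t$, because every slope has height at least $t$. ☐

**Theorem 3.** *For all concave radii and all $f$,*

$$\Omega(f)=\sum_{k\ge1}\lambda_k\,\ell_k(f).$$

*Proof.* Apply Lemma 2 repeatedly. Each step removes at least one edge on which the function changes and creates none, so the process ends at a constant. It gives $f=\text{const}+\sum_jt_j1_{A_j}$ with $t_j>0$. Writing $K_j=J(A_j)$, we have

$$\ell_k(f)=\sum_{j:\,K_j\ge k}t_j,\qquad \operatorname{Var}f=\sum_jt_jK_j=\sum_k\ell_k(f), \tag{4}$$

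where we used that step $j$ lowers the variation by $t_jK_j$. Therefore $\Omega(f)\le\sum_jt_j\beta_{K_j}=\sum_k\lambda_k\ell_k(f)$.

For the converse, let $S_k=\ell_1+\dots+\ell_k$. We claim that

$$S_k(f)=\min_g\big[k\operatorname{osc}g+\operatorname{Var}(f-g)\big]. \tag{5}$$

For any $g$, we have $\ell_i(f)\le\ell_i(f-g)+\operatorname{osc}g$. Summing over $i\le k$ and using (4) shows that $S_k(f)$ is at most the bracket. For $g=\sum_{j:\,K_j>k}t_j1_{A_j}$, the bracket is at most $\sum_jt_j\min(k,K_j)=S_k(f)$. This proves (5).

By (5), $S_k$ is a seminorm that vanishes on constants. Since the $\lambda_k$ are nonnegative and nonincreasing, $\sum_k\lambda_k\ell_k$ is a nonnegative combination of $S_1,\dots,S_{n-1}$, and hence is also such a seminorm. Its value at $1_A$ is $\beta_{J(A)}$. By the triangle inequality, it is at most $\Omega$. ☐

Identity (5) expresses the problem, which has $2^n$ features, as a convex program with $O(n^2)$ variables.

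Call an interval $U\ne\mathcal X$ a *hill* of $f$ if $\min_Uf$ exceeds the value of $f$ at each point outside $U$ and adjacent to it. A *basin* of $f$ is a hill of $-f$.

**Lemma 4.** *Assume that the radii are concave and let $K=K(f^*)$.*

*(a) There is a set $A$ with $J(A)=K$ and $r(A)\ge\beta_K$.*

*(b) Every hill $U$ of $f^*$ satisfies $r(U)\ge\lambda_KJ(U)$. Every basin $U$ satisfies $r(U)\le-\lambda_KJ(U)$.*

*Proof.* If $K=0$, take $A=\emptyset$; there are no hills or basins. Otherwise, the set $A$ of Lemma 2 satisfies $\Omega(f^*-t1_A)=\Omega(f^*)-t\beta_K$, and (a) follows from (2).

Let $U$ be a hill, and let $g=f^*-t1_U$ with $t>0$ small enough that $U$ is a hill of $g$. Then $\operatorname{Var}g=\operatorname{Var}f^*-tJ(U)$.

We claim that $\ell_k(g)\le\ell_k(f^*)$ for all $k$. Take a zigzag of $g$, and suppose that a low point $x\in U$ is next to a high point $y\notin U$. The outside neighbor $z$ of $U$ on the side of $y$ satisfies $g(z)<g(x)<g(y)$, so it lies strictly between $x$ and $y$. Replacing $x$ by $z$ decreases no gap and leaves fewer points in $U$. After finitely many replacements, no such pair remains. Adding $t1_U$ then decreases no gap, which proves the claim.

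Since $\lambda_k\ge\lambda_K$ for $k\le K$, Theorem 3 and (4) give

$$\Omega(f^*)-\Omega(g)\ge\lambda_K\sum_k\big(\ell_k(f^*)-\ell_k(g)\big)=\lambda_K\,tJ(U).$$

We conclude by (2). The argument for basins is symmetric. ☐

## 4. False discoveries

In this section, we bound the number of spurious slopes of the solution and the number of true contrasts that it misses.

Let $\rho=P/\mathsf p_0$, and let $\rho(I)=P(I)/\mathsf p_0(I)$ be its average over an interval $I$. We regard each slope of $f^*$ as a discovery. It asserts that the average of $\rho$ is strictly larger on its peak than on its valley, and it is *false* otherwise. Two true slopes that meet at a peak certify a local maximum of $\rho$ between the two valleys.

We will use the following observation twice. Suppose that the averages of a function $g$ over intervals $U_0<\dots<U_k$ rise and fall in a prescribed alternating pattern, with at most $V$ exceptions. Then

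$$K(g)\ge k-2V. \tag{6}$$

Indeed, deleting one term from a sequence of signs destroys at most two runs, so the averages contain a zigzag of length at least $k-2V$. In each interval of this zigzag, choose a point where $g$ is at least its average (for a high term) or at most its average (for a low term).

**Theorem 5.** *Use the structural radii (1). Let $K=K(f^*)$ and let $V$ be the number of false slopes. For every sample, $V\le8\Gamma^2K/c^2$ and $K\le K(\rho)+2V$. Consequently, for all $P$, $\mathsf p_0$, $n$ and $m$,*

$$\mathrm E\Big[\frac V{\max(K,1)}\Big]\le\frac{49}{c^2}.$$

*Proof.* Assume $K\ge1$. Let $F_+$ be the union of the peaks $I$ with $P(I)\le\mathsf p^*(I)$. Let $F_-$ be the union of the valleys $I$ with $P(I)\ge\mathsf p^*(I)$. If a slope has its peak $I$ outside $F_+$ and its valley $I'$ outside $F_-$, then

$$\rho(I)>\frac{\mathsf p^*(I)}{\mathsf p_0(I)}>\frac{\mathsf p^*(I')}{\mathsf p_0(I')}>\rho(I'),$$

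so the slope is true. A peak or valley $I$ belongs to exactly $J(I)$ slopes. No two peaks are adjacent, and no two valleys are adjacent. Therefore $V\le J(F_+)+J(F_-)$.

Peaks are hills, so Lemma 4(b) and (1) give

$$\Gamma\sqrt{\frac{J(F_+)}m}\ \ge\ \nu(F_+)=r(F_+)+(\mathsf p^*-P)(F_+)\ \ge\ \frac{c\,J(F_+)}{2\sqrt{Km}}.$$

Hence $J(F_+)\le4\Gamma^2K/c^2$, and the same bound holds for $F_-$. The inequality $K\le K(\rho)+2V$ follows from (6), and the bound in expectation from Lemma 1(iii). ☐

The bound in expectation is informative for $c>7$, so it does not cover the default value $c=2$.

We now turn to power. A pair $(U,U')$ of disjoint intervals is a *$\mu$-contrast* if, for some level $a$,

$$P(U)\ge a\,\mathsf p_0(U)+\mu\qquad\text{and}\qquad P(U')\le a\,\mathsf p_0(U')-\mu.$$

An estimate $\mathsf p$ *misses* the contrast if $\mathsf p(U)/\mathsf p_0(U)\le\mathsf p(U')/\mathsf p_0(U')$.

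**Theorem 6.** *Use the structural radii (1), and let $\mu>0$. Consider any collection of $\mu$-contrasts formed from pairwise disjoint intervals, each used at most twice. The number $M$ of them missed by $\mathsf p^*$ satisfies*

$$M\le\frac{8\,(c+\beta\sqrt m+\Gamma)^2}{m\mu^2}.$$

*If the collection consists of the consecutive pairs of $U_0<\dots<U_k$, with alternating directions, then $K(f^*)\ge k-2M$.*

*Proof.* Let $\Lambda=c+\beta\sqrt m+\Gamma$. If $(U,U')$ is missed, then $\mathsf p^*(U)\le a\,\mathsf p_0(U)$ or $\mathsf p^*(U')\ge a\,\mathsf p_0(U')$. Thus $|P-\mathsf p^*|$, evaluated on one of the two intervals, is at least $\mu$.

Let $W$ be the union of the $M_+$ intervals $U$ of the collection with $(P-\mathsf p^*)(U)\ge\mu$. Since $J(W)\le2M_+$ and $\mathsf p^*$ is feasible,

$$M_+\mu\le r(W)-\nu(W)\le\Lambda\sqrt{2M_+/m}.$$

Hence $M_+\le2\Lambda^2/(m\mu^2)$. The number $M_-$ of intervals with $(P-\mathsf p^*)(U)\le-\mu$ obeys the same bound, and $M\le2(M_++M_-)$. The last statement follows from (6). ☐

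The next result shows that the order $1/(m\mu^2)$ is optimal, and that some false discoveries must be tolerated at this signal strength. Let $\mathsf p_0$ be uniform on $2k$ points. Let $\mu=\theta/\sqrt{km}$, with $m\ge16\theta^2k$. Draw $s$ uniformly from $\{\pm1\}^k$ and set

$$P[2j-1]=\tfrac1{2k}-s_j\mu,\qquad P[2j]=\tfrac1{2k}+s_j\mu. \tag{7}$$

**Proposition 7.** *In model (7), the following holds.*

*(a) If $\theta=1/8$, every estimator misses, in expectation, at least $k/4=1/(256m\mu^2)$ of the $k$ contrasts formed by the pairs $\{2j-1,2j\}$.*

*(b) Consider any procedure that outputs intervals $I_0<\dots<I_K$ and asserts a strict order between $\rho(I_{i-1})$ and $\rho(I_i)$ for each $i$. The probability that $K\ge k/2$ and no assertion is false is at most*

$$\frac{512(2\theta^2+\theta)}{\log k}+e^{-\sqrt k/192}\qquad(k\ge2).$$

The proof is given in Appendix B. The bound in (b) tends to zero whenever $\theta^2=o(\log k)$.

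Structural Maxent needs only a constant $\theta$. Choose one point from each pair, alternately the heavier and the lighter one. This gives $k-1$ alternating $\mu$-contrasts. By Theorem 6 with $\beta=0$, the solution has at least $k/2$ slopes as soon as $k\ge4$ and $\theta\ge8(c+\Gamma)$. By Theorem 5, its false discovery rate is at most $49/c^2$.

## 5. Guarantees in total variation

In this section, we show that the solution that controls false discoveries is also an accurate estimate of $P$. Let $d_{\rm TV}(\mathsf p,\mathsf q)=\max_A(\mathsf p-\mathsf q)(A)$. Let $\mathrm{opt}_k$ be the least value of $d_{\rm TV}(P,\mathsf q)$ over distributions $\mathsf q$ such that $\mathsf q/\mathsf p_0$ changes on at most $k$ edges.

**Lemma 8.** *Assume that the radii are concave. Let $k\ge1$ and $K'=\max(K(f^*),2k)$. Then*

$$d_{\rm TV}(\mathsf p^*,P)\le2\,\mathrm{opt}_k+Z(\lambda_{K'})+2\beta_{2k}.$$

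*Proof.* Let $\mathsf q$ attain $\mathrm{opt}_k$, and let $B=\{x:\mathsf p^*[x]>\mathsf q[x]\}$. Split $B$ into its maximal intervals. At most $k$ of these contain an endpoint of an edge on which $\mathsf q/\mathsf p_0$ changes. Their union $B_1$ has $J(B_1)\le2k$, so $r(B_1)\ge-\beta_{2k}$.

On any other maximal interval together with its outside neighbors, $\mathsf q/\mathsf p_0$ is constant. Such an interval is therefore a hill of $f^*$. Lemma 4(b) and the inequality $2k\lambda_{K'}\le\beta_{2k}$ give

$$r(B)\ge\lambda_{K'}\big(J(B)-J(B_1)\big)-\beta_{2k}\ge\lambda_{K'}J(B)-2\beta_{2k}. \tag{8}$$

It follows that

$$d_{\rm TV}(\mathsf p^*,\mathsf q)=(P-\mathsf q)(B)+\nu(B)-r(B)\le\mathrm{opt}_k+Z(\lambda_{K'})+2\beta_{2k}.$$

The triangle inequality completes the proof. ☐

**Theorem 9.** *Use the structural radii (1) with $c\ge2$. For any $P$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds for all $k\ge1$:*

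$$d_{\rm TV}(\mathsf p^*,P)\le\Big(2+\frac9{c^2}\Big)\mathrm{opt}_k+7c\sqrt{\frac km}+5\beta+4\sqrt{\frac{\log(8/\delta)}m}.$$

*Proof.* Assume that (3) holds. Write $\gamma=5/4$, $K=K(f^*)$ and $T=d_{\rm TV}(\mathsf p^*,P)$. For the set $A$ of Lemma 4(a),

$$c\sqrt{K/m}\le r(A)=\nu(A)+(P-\mathsf p^*)(A)\le\gamma\sqrt{K/m}+\tau+T.$$

Hence $\sqrt{K/m}\le(T+\tau)/(c-\gamma)$. Maximizing $\gamma\sqrt{J/m}-\lambda_{K'}J$ over $J\ge0$ and using (1), we obtain

$$Z(\lambda_{K'})\le\tau+\frac{\gamma^2}{4m\lambda_{K'}}\le\tau+\frac{\gamma^2}{2c}\Big(\sqrt{\frac Km}+\sqrt{\frac{2k}m}\Big).$$

Set $\kappa=\gamma^2/(2c(c-\gamma))$. Substituting both bounds in Lemma 8 yields

$$(1-\kappa)T\le2\,\mathrm{opt}_k+\Big(2c+\frac{\gamma^2}{2c}\Big)\sqrt{\frac{2k}m}+2\beta+(1+\kappa)\tau.$$

For $c\ge2$, we have $\kappa\le25/(12c^2)\le25/48$. Dividing by $1-\kappa\ge23/48$ gives the stated constants. ☐

No factor below 2 is possible uniformly in $n$, even for two bins (Chan et al., 2014).

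When $k$ is given, the factor 2 itself is attained. The linear radii $\beta_j=j/(4\sqrt{km})$ reduce the constraints to those of stumps, and Lemmas 8 and 1(ii) give

$$\mathrm E\big[d_{\rm TV}(\mathsf p^*,P)\big]\le2\,\mathrm{opt}_k+3\sqrt{k/m}.$$

The square-root radii thus remove the need to know $k$, at the price of the term $9/c^2$.

## 6. Trees with a fixed splitting rule

In this section, $\mathcal X$ is the set of leaves of a fixed full binary tree, and each node is identified with the set of leaves below it. An example is a grid in $[0,1]^d$ whose coordinates are halved in cyclic order. The features are the $\{0,1\}$-labelled prunings of this tree.

A *split* of a function $f$ is a node on which $f$ is not constant. Let $K(f)$ be the number of splits. Then $J(A)=K(1_A)$ is the number of internal nodes of the smallest pruning that computes $1_A$. The *bins* of $f$ are the maximal nodes on which it is constant.

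We define $\mathsf p^*$, $\Omega$, $\Gamma$ and $Z$ as before, with this $J$. Let $\ell_k(f)$ be the $k$th largest of the oscillations $\operatorname{osc}_vf$ over nodes $v$, and let $\mathrm{opt}_k$ refer to distributions $\mathsf q$ with $K(\mathsf q/\mathsf p_0)\le k$. A split of $f^*$ is *false* if $\rho$ is constant on it.

**Theorem 10.** *For any fixed tree, the following holds.*

*(a) For concave radii, $\Omega(f)=\sum_k\lambda_k\ell_k(f)$.*

*(b) For the structural radii, the number $V$ of false splits satisfies $\mathrm E[V/\max(K(f^*),1)]\le8/c$.*

*(c) For the structural radii with $c\ge2$, the bound of Theorem 9 holds.*

*Proof.* (a) The right-hand side is the maximum of $\sum_k\lambda_k\operatorname{osc}_{v_k}f$ over orderings of the nodes. It is therefore a seminorm. It vanishes on constants and equals $\beta_{J(A)}$ at $1_A$, so it is at most $\Omega$.

Conversely, let $v_0\supset v_1\supset\cdots$ be the path from the root to a leaf $x$. Put $o_i=\operatorname{osc}_{v_i}f$ and $e_i=\min_{v_i}f-\min_{v_{i-1}}f$, so that $0\le e_i\le o_{i-1}-o_i$. For $u\ge0$, let $x\in A_u$ if $u\in[o_i,o_i+e_i)$ for some $i\ge1$. These intervals are disjoint, so

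$$f=\min f+\int_0^\infty1_{A_u}\,du.$$

If $u\ge\operatorname{osc}_vf$, then membership in $A_u$ of a leaf of $v$ depends only on the path to $v$. Thus $J(A_u)\le\#\{k:\ell_k(f)>u\}$, and $\Omega(f)\le\int\beta_{J(A_u)}\,du\le\sum_k\lambda_k\ell_k(f)$.

The remaining parts use three preliminary facts. Write $K=K(f^*)$.

First, if a perturbation of $f^*$ increases no oscillation and lowers their sum by $\epsilon$, then by (a) it lowers $\Omega$ by at least $\lambda_K\epsilon$.

Second, suppose $K\ge1$. Let $A$ consist of the leaves that maximize $f^*$ on the smallest split containing them. This is a union of bins. On every split, $A$ contains all maximizers of $f^*$ and no minimizer. For small $t$, subtracting $t1_A$ therefore lowers each of the $K$ positive oscillations by $t$ and leaves the others at zero. By (2), Lemma 4(a) holds in this setting.

Third, at most $2\cdot8^j$ sets have $J(A)=j$, since there are at most $4^j$ prunings with $j$ internal nodes and $2^{j+1}$ labellings of each. By Hoeffding's inequality, for $u\ge0$,

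$$\Pr\Big[\exists A:\sqrt m\,\nu(A)>\tfrac54\sqrt{J(A)}+u\Big]\le2e^{-2u^2}\sum_{j\ge1}\big(8e^{-25/8}\big)^j\le1.1\,e^{-2u^2}.$$

Hence (3) holds with probability at least $1-\delta$, and $\mathrm E[\Gamma]\le\frac54+1.1\sqrt{\pi/8}\le2$.

(b) Assume $K\ge1$. Let $Y$ be the union of the false splits, let $B=\{\mathsf p^*>P\}$, and define

$$h=(1_A+1_B-1)\,1_Y.$$

On a false split, $B$ is a superlevel set of $f^*$. Thus $h$ is constant on each bin. On a false split, moreover, $h$ is nonnegative at the maximizers of $f^*$, nonpositive at the minimizers, and at least one unit larger at the former than at the latter.

For small $t$, subtracting $th$ therefore lowers the oscillation on each false split by at least $t$, and it keeps the values there within their former range. Any other split is a union of false splits and of leaves where $h=0$, so its oscillation does not increase. By (2), $\langle r,h\rangle\ge\lambda_KV$.

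Since $h\cdot(\mathsf p^*-P)\ge0$ pointwise, we also have $\langle\nu,h\rangle\ge\lambda_KV$. The sets $\{h=1\}$ and $\{h=-1\}$ are unions of bins, so each has $J\le K$. Hence $\lambda_KV\le2\Gamma\sqrt{K/m}$. By (1), $V\le4\Gamma K/c$, and (b) follows.

(c) Let $\mathsf q$ attain $\mathrm{opt}_k$, let $B=\{\mathsf p^*>\mathsf q\}$, and let $K'=\max(K,2k)$. On any node that is not a split of $\mathsf q/\mathsf p_0$, the set $B$ is a superlevel set of $f^*$. For small $t$, subtracting $t1_B$ lowers the oscillation on such a node by $t$ if it is a split of $1_B$, and leaves it unchanged otherwise. At least $J(B)-k$ oscillations are lowered in this way.

On each of the remaining nodes, of which there are at most $k$, the oscillation rises by at most $t$. Together these add at most $t\beta_k$ to the sorted sum. By (2),

$$r(B)\ge\lambda_{K'}\big(J(B)-k\big)-\beta_k\ge\lambda_{K'}J(B)-2\beta_{2k}.$$

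This is the bound (8). The rest of the proofs of Lemma 8 and Theorem 9 uses only (8), Lemma 4(a) and (3), and so applies unchanged. ☐

## 7. Conclusion

For univariate trees and for trees with a fixed splitting rule, radii proportional to $\sqrt{k/m}$ make Structural Maxent a procedure that controls its own false discoveries and adapts to the best histogram. Both properties follow from writing the penalty as a sorted sum of oscillations. We do not know whether they persist when the trees may choose their splitting coordinates freely. We also do not know the best constant in Theorem 5.

## A. Bounds on Rademacher complexities

In this section, we prove Lemma 1. We first show that, for independent centered variables $\xi_1,\dots,\xi_n$ with total variance $1/m$,

$$\mathrm E\max_A\Big[\sum_{x\in A}\xi_x-\lambda J(A)\Big]\le\frac1{4m\lambda}+\frac\lambda4. \tag{9}$$

Let $u_x$ be the best score of a subset of $\{1,\dots,x\}$ when $x+1$ is declared inside the set and the edge $(x,x+1)$ is charged accordingly. Let $w_x$ be the same quantity when $x+1$ is declared outside. Then $u_0=w_0=0$ and

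$$u_x=\max(u_{x-1}+\xi_x,\ w_{x-1}-\lambda),\qquad w_x=\max(w_{x-1},\ u_{x-1}+\xi_x-\lambda).$$

The difference $d_x=u_x-w_x$ equals $d_{x-1}+\xi_x$ clipped to $[-\lambda,\lambda]$. With $e_x=(|d_{x-1}+\xi_x|-\lambda)_+$, we have

$$u_x+w_x=u_{x-1}+w_{x-1}+\xi_x+e_x,\qquad(d_{x-1}+\xi_x)^2\ge d_x^2+2\lambda e_x.$$

Taking expectations and summing gives $\mathrm E[u_n+w_n]\le(1/m-\mathrm E[d_n^2])/(2\lambda)$. The maximum in (9) equals $\max(u_n,w_n)=(u_n+w_n+|d_n|)/2$. Since $|d|/2-d^2/(4\lambda)\le\lambda/4$ for all $d$, (9) follows.

For (i), condition on the sample and apply (9) to $\xi_x=\frac1m\sum_{i:x_i=x}\sigma_i$, where the $\sigma_i$ are Rademacher variables. Then add $k\lambda$ and optimize over $\lambda$.

For (ii), extend the sample to an infinite sequence, and let $N$ be an independent Poisson variable with mean $m$. The counts $N_x$ of the first $N$ points are independent Poisson variables with means $mP[x]$. With $\xi_x=N_x/m-P[x]$, we have

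$$\nu(A)\le\sum_{x\in A}\xi_x+(m-N)_+/m.$$

Now apply (9) and the bound $\mathrm E(m-N)_+=\frac12\mathrm E|N-m|\le\sqrt m/2$.

Let $a_k=\sqrt m\max_{J(A)\le k}\nu(A)$. By (ii) and optimization over $\lambda$, $\mathrm E[a_k]\le\sqrt{k+1/4}+1/2$. By McDiarmid's inequality, $\Pr[a_k>\mathrm E[a_k]+u]\le e^{-2u^2}$.

For (iii), note that $\Gamma=\max_ka_k/\sqrt k$ and $\mathrm E[a_k]\le1.62\sqrt k$. A union bound gives $\Pr[\Gamma>1.62+u]\le1/(e^{2u^2}-1)$. Therefore

$$\mathrm E(\Gamma-1.62)_+^2\le\int_0^\infty\min\Big(1,\frac1{e^{2y}-1}\Big)dy=\log2,$$

and $\mathrm E[\Gamma^2]\le(1.62+\sqrt{\log2})^2\le6.1$.

For (iv), let $L=\log(8/\delta)$ and use $u=\sqrt{(k/8+L)/2}$ for each $k$. The failure probabilities sum to at most $\delta$. Outside these events,

$$a_k\le\tfrac54\sqrt k+\tfrac58+\sqrt{L/2}\le\tfrac54\sqrt k+\tfrac65\sqrt L,$$

since $L\ge\log8$. ☐

## B. Lower bounds

In this section, we prove Proposition 7. Let $n_x$ be the sample counts and let $b=2k\mu$, so that $b\le1/2$. The likelihood factorizes over the pairs. Given the sample, the signs $s_j$ are therefore independent, with log-odds

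$$L_j=(n_{2j}-n_{2j-1})\log\frac{1+b}{1-b}.$$

We have $\log\frac{1+b}{1-b}\le\frac83b$ and $\mathrm E|n_{2j}-n_{2j-1}|\le2m\mu+\sqrt{m/k}$. Hence $\mathrm E|L_j|\le\frac{16}3(2\theta^2+\theta)$. Each value of $s_j$ has posterior probability at least $1/(1+e^{|L_j|})$.

For (a), the $j$th contrast is missed with posterior probability at least $1/(1+e^{|L_j|})\ge\frac12-\frac14|L_j|$. At $\theta=1/8$, we have $\mathrm E|L_j|\le5/6$, so the expectation of this lower bound exceeds $1/4$.

For (b), call the $j$th pair *resolved* if $|L_j|>\frac18\log k$. By two applications of Markov's inequality, the probability that more than $k/12$ pairs are resolved is at most $512(2\theta^2+\theta)/\log k$.

Suppose that at most $k/12$ pairs are resolved and that $K\ge k/2$. The difference $\rho(I_i)-\rho(I_{i-1})$ is a linear form, without constant term, in the signs of the pairs cut by these two intervals. There are at most four such pairs, and some assignment of their signs makes the $i$th assertion false.

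The assertions with $i=1,4,7,\dots$ involve disjoint sets of pairs. There are at least $k/6$ of them, so at least $k/12$ involve no resolved pair. Given the sample and the output, these are false independently, each with probability at least $(1+k^{1/8})^{-4}\ge1/(16\sqrt k)$. The probability that all of them are true is at most $e^{-\sqrt k/192}$. ☐

## References

Acharya, J., Diakonikolas, I., Li, J., and Schmidt, L. Sample-optimal density estimation in nearly-linear time. In *SODA*, 2017.

Bauer, U., Munk, A., Sieling, H., and Wardetzky, M. Persistence barcodes versus Kolmogorov signatures: detecting modes of one-dimensional signals. *Foundations of Computational Mathematics*, 2017.

Benjamini, Y. and Hochberg, Y. Controlling the false discovery rate. *Journal of the Royal Statistical Society B*, 1995.

Bergh, J. and Peetre, J. On the spaces $V_p$. *Bollettino dell'Unione Matematica Italiana*, 1974.

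Bogdan, M., van den Berg, E., Sabatti, C., Su, W., and Candès, E. SLOPE: adaptive variable selection via convex optimization. *Annals of Applied Statistics*, 2015.

Chan, S., Diakonikolas, I., Servedio, R., and Sun, X. Near-optimal density estimation in near-linear time using variable-width histograms. In *NIPS*, 2014.

Cortes, C., Kuznetsov, V., Mohri, M., and Syed, U. Structural Maxent models. In *ICML*, 2015.

Davies, P. L. and Kovac, A. Densities, spectral densities and modality. *Annals of Statistics*, 2004.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Dudík, M., Phillips, S., and Schapire, R. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.

Dümbgen, L. and Walther, G. Multiscale inference about a density. *Annals of Statistics*, 2008.

Hao, Y., Jain, A., Orlitsky, A., and Ravindrakumar, V. TURF: two-factor, universal, robust, fast distribution learning algorithm. In *ICML*, 2022.

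Li, H., Munk, A., and Sieling, H. FDR-control in multiscale change-point segmentation. *Electronic Journal of Statistics*, 2016.

Li, H., Munk, A., Sieling, H., and Walther, G. The essential histogram. *Biometrika*, 2020.

Plonka, G. and Zheng, Y. Relation between total variation and persistence distance and its application in signal processing. *Advances in Computational Mathematics*, 2016.

Schwartzman, A., Gavrilov, Y., and Adler, R. Multiple testing of local maxima for detection of peaks in 1D. *Annals of Statistics*, 2011.

Shi, Y., Xu, B., Tan, Y., and Zhang, B. A convex cycle-based degradation model for battery energy storage planning and operation. In *American Control Conference*, 2018.
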